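# Limits of Learning Rigid Minimalist Categorial Grammars from Structured Sentences: Undecidability at Width Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonato and Retoré learn rigid Lambek grammars from proof structures by unification, and propose the same method for rigid minimalist categorial grammars, whose product is associative and commutative. We show how far this extension can go in their calculus, which has no shortest move condition. Suppose that all argument types are primitive. If a product may contain two slash types, then over a fixed alphabet structural equivalence is undecidable, characteristic samples have no computable size bound, and every computable learner with rigid hypotheses over-generalizes. The class is therefore effectively learnable, but not by a conservative algorithm with rigid hypotheses. If a product may contain at most one slash type, all three obstructions disappear.

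## 1 Presentation

**Learning by unification** The algorithm of Buszkowski and Penn [8] reads types off structured examples and unifies those found for each word. Kanazawa [14] proved that it converges in the sense of Gold [12]. Bonato and Retoré [6, 7] extended it to rigid Lambek grammars. Their algorithm never over-generalizes, because every hypothesis generates a subset of the target language. It is also *conservative*: it abandons a hypothesis only when an example refutes it.

**The minimalist case** The second algorithm of [6], called RMG, treats minimalist categorial grammars (MCGs), a logical version [15] of Stabler's grammars [20]. Unification is now modulo associativity and commutativity, so a sample may have several minimal unifiers. RMG is defined by taking one of which the target is an instance, but the learner does not know the target. One may hope to take instead a unifier with a minimal language, and keep it until it is refuted. We show that no algorithm can do this, and that no other method gives a computable conservative learner with rigid hypotheses.

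**Previous work** The negative results on categorial learning that we know of concern either strings or running time. Rigid Lambek grammars are not learnable from strings [11], nor are their commutative counterparts [9]. For various classes with several types per word, finding a consistent grammar is NP-hard, indeed W[2]-hard [10]. Angluin [4] showed, with a family built for the purpose, that effective learnability does not imply effective conservative learnability. Here that separation occurs for rigid grammars, with entire derivations as examples.

Our construction uses the classical idea of accepting the invalid computations of a machine [13]. The closest undecidability result we know concerns universality of dag automata [3]. Such an automaton chooses freely among transitions, whereas a rigid word has one type, all of whose factors must be consumed. Most of our work goes into overcoming this difference. Our use of Petri nets follows their use for languages of acyclic graphs [5]. See also Salvati [19] on minimalist grammars without the shortest move condition.

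**Aims of the paper** We consider rigid MCGs whose argument types are primitive, and classify them by their *width*, the largest number of slash types in one product. At width two, over a fixed alphabet, Theorem 1 gives three lower bounds:

- Equality of structure languages is undecidable.
- No computable function of the size of the target bounds the size of the examples that a learner needs.
- Every computable learner with rigid hypotheses over-generalizes.

Theorem 2 shows that these bounds are sharp in two ways. The class does have a computable learner, and at width one all three statements fail.

Bonato and Retoré ask whether the particular shape of minimalist types can be used to bound the complexity of learning. The types that translate Stabler's lexical items [1, 2] have width at most one. Their shape thus makes the difference between a computable bound on the examples and no computable bound at all.

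## 2 Minimalist categorial grammars and their width

Let $Pr$ be an infinite set of primitive types containing $s$. Types are given by

$$Tp \quad ::= \quad Pr \quad|\quad Tp/Tp \quad|\quad Tp\backslash Tp \quad|\quad Tp\otimes Tp$$

and are taken modulo associativity and commutativity of $\otimes$. Every type is the product of a unique non-empty multiset of *factors*, which are primitive types or slash types. In particular we have *cancellation*: $A\otimes C=B\otimes C$ implies $A=B$.

A **rigid MCG** over a finite alphabet $\Sigma$ is a partial map $G:\Sigma\to Tp$. Its size $|G|$ is its number of occurrences of primitive types. We use the rules of [6], with terms recording the proofs. Contexts are unordered, and $\Gamma,\Delta$ have no variable in common.

- $[ID]$ $x:A\vdash x:A$.
- $[AX]$ $\vdash w:G(w)$.
- $[/E]$ If $\Gamma\vdash t:B/A$ and $\Delta\vdash t':A$, then $\Gamma,\Delta\vdash [/E](t,t'):B$.
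- $[\backslash E]$ If $\Gamma\vdash t':A$ and $\Delta\vdash t:A\backslash B$, then $\Gamma,\Delta\vdash [\backslash E](t',t):B$.
- $[\otimes E]$ If $\Delta\vdash t:A\otimes B$ and $\Gamma,x:A,y:B\vdash t':C$, then $\Gamma,\Delta\vdash \mathrm{let}\ (x,y)=t\ \mathrm{in}\ t':C$.

The phonological and semantic labels of [6] do not constrain derivations, and we omit them. A **structure** is a closed term, up to renaming of variables, in which each bound variable is used exactly once. It is a proof tree with the types erased. The **structure language** $\mathrm{PL}(G)$ is the set of structures of type $s$.

Substitutions are required to fix $s$. They preserve derivations, so $\mathrm{PL}(G)\subseteq\mathrm{PL}(\sigma(G))$.

**Definition 1.** *A grammar is* first-order *if $A$ is primitive in all its subtypes $B/A$ and $A\backslash B$. Its* width *is the largest number of non-primitive factors of a subtype. We write $\mathcal M_k$ for the class of first-order rigid MCGs over $\Sigma$ of width at most $k$.*

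*Example 1.* The lexicon $\mathit{Mary}\mapsto d\otimes k$, $\mathit{loves}\mapsto(k\backslash vp)/d$ has width one. The type $(p/p)\otimes(q/q)$ has width two. When it is split, the structure does not say which variable receives which factor, so each use of it hides one bit.

### 2.1 Proofs as Runs

It is convenient to read a proof as a sequence of operations.

**Definition 2.** *A* run *is a finite sequence of moves acting on a set of* wires*, which is empty at the start and has one element at the end. A* lexical move *names a word. An* application *names a direction and consumes two wires, a function and an argument. Every move* releases *one or more new wires.*

*A $G$-typing of a run gives a type to each wire so that:*

- *the product of the types released by a lexical move for $w$ is $G(w)$;*
- *in an application with argument of type $A$, the function has type $B/A$ or $A\backslash B$, according to the direction, where $B$ is the product of the released types;*
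- *the final wire has type $s$.*

**Lemma 1.** *Structures can be translated effectively into runs, and runs into structures, preserving word occurrences. In both directions, for every rigid $G$, the structure is in $\mathrm{PL}(G)$ if and only if the run has a $G$-typing.*

*Proof.* Evaluate a structure from the leaves to the root. For $\mathrm{let}\ (x,y)=t\ \mathrm{in}\ t'$, evaluate $t$, split its wire into two wires $x,y$, and evaluate $t'$. Then merge each split into the step that created its input. This gives a run, and by associativity the typing conditions are equivalent.

Conversely, expand a move that releases $k$ wires into a step that releases one wire, followed by $k-1$ splits. Write the splits as nested lets, in their order of occurrence, and write each remaining step as a subterm at the place where its result is used. ∎

In a typing by a first-order grammar, no wire has a product type, since it could not be a function, an argument or the final wire. So a move releases exactly one wire per factor. We call wires of primitive type *tokens*. The run itself shows which wires are tokens, namely those not used as functions. Each move allows finitely many assignments of factors to wires, so membership in $\mathrm{PL}(G)$ is decidable.

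## 3 Learning Framework: Conservative Learners and Characteristic Samples

A *text* for $G$ is an infinite sequence whose set of elements is $\mathrm{PL}(G)$. Targets are assumed to have non-empty languages. A *learner* is a partial function $\varphi$ from finite sequences of structures to rigid MCGs over $\Sigma$. Its hypotheses need not be first-order. It *learns* a class if, on every text for a grammar $G$ of the class, its output is eventually a fixed $K$ with $\mathrm{PL}(K)=\mathrm{PL}(G)$.

A learner *over-generalizes* on a text for $G$ if it outputs some $K$ with $\mathrm{PL}(K)\supsetneq\mathrm{PL}(G)$. It is *conservative* if it keeps its hypothesis whenever that hypothesis generates the next example. A conservative learner that over-generalizes on a text never recovers, so it does not learn $G$.

A finite set $C\subseteq\mathrm{PL}(G)$ is a *characteristic sample* for $G$ and $\varphi$ if $\varphi$ outputs a grammar for $\mathrm{PL}(G)$ on every finite sequence from $\mathrm{PL}(G)$ that contains $C$.

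## 4 A Pair of Grammars of Width Two

A *queue machine* has a finite set $Q$ of states, with an initial state $q_0$ and two halting states $h_0,h_1$ that no transition leaves. Its transitions are of the form $(q,\mathrm{put}(a),q')$, which appends the letter $a$ to the queue, or $(q,\mathrm{get}(a),q')$, which removes $a$ from the front. The machine *returns $j$ on $u$* if, started with $u$ in its queue, it reaches $h_j$ with an empty queue.

Deterministic queue machines effectively simulate Turing machines (they are the Post machines of [16]). We can therefore fix a deterministic queue machine $U$ and a computable map $e\mapsto u_e$ such that, for $j\in\{0,1\}$, $U$ returns $j$ on $u_e$ exactly when program $e$ halts with output $j$.

For each input $u$ we build two grammars $G_0^u$ and $G_1^u$. Their main structures describe executions of $U$ in which items may leave the queue in any order. Each item hides a bit. If the order is wrong, some choice of the bits exposes the error, and both grammars accept. If the order is right, only the grammar matching the returned value accepts.

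### 4.1 The Construction

The primitive types are $s,\mathit{ok},\mathit{end},\mathit{test},g,g'$, the *values* $v_0,v_1,v_2$, the states of $U$, and the *keys* introduced below. All are distinct.

**Step 1: tables.** A *table* $T$ has $2^d$ rows, indexed by $\alpha\in\{0,1\}^d$ with $d\ge1$, and $\ell$ columns. Its entries $T[\alpha,j]$ lie in $\{0,1,2\}$. It has *opening keys* $o^T_1,\dots,o^T_d$ and *column keys* $T.1,\dots,T.\ell$. Define

$$\Theta_{\alpha,j}=\bigl(v\otimes((\mathit{ok}\otimes\Theta_{\alpha,j+1})/v)\bigr)/T.j\qquad\text{where }v=v_{T[\alpha,j]},$$

omitting the factor $\Theta_{\alpha,\ell+1}$. Given its key, this type releases a value token and a *receiver*, which asks for the same value back. Define also

$$\Lambda_\alpha=\Theta_{\alpha,1}\ \text{ if }|\alpha|=d,\qquad \Lambda_\alpha=(\mathit{ok}\otimes\Lambda_{\alpha0}\otimes\Lambda_{\alpha1})/o^T_{|\alpha|+1}\ \text{ if }|\alpha|<d.$$

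Write $\Lambda^T$ for $\Lambda_\alpha$ with $\alpha$ empty.

Let $\delta$ be the automaton with states $0,1,2$ and binary input given by

$$\delta(0,0)=0,\qquad \delta(0,1)=\delta(1,1)=1,\qquad \delta(1,0)=\delta(2,0)=\delta(2,1)=2.$$

From state 0, it reaches 0 on the strings of $0^*$, reaches 1 on those of $0^*1^+$, and reaches 2 on all others. We use the following tables, repeating rows to reach a power of two. Here $c,c'\in\{0,1,2\}$ and $b\in\{0,1\}$.

| Table | Rows |
|---|---|
| $a$, for each queue letter $a$ | $(0,0)$ and $(1,1)$, with $d=1$ |
| registers $X$ and $Y$ | $(c,c)$ |
| $N$ | $(c,b,\delta(c,b))$ |
| $F_j$, for $j=0,1$ | $(c,c',b)$ such that $c\ne c'$ or $b=j$ |

**Step 2: programs.** An *instruction* is a single key or a pair of column keys. A *program* is a list of instructions. For a program $\Pi$ and a type $B$, let $\langle\Pi\rangle B$ be $B$ if $\Pi$ is empty, and otherwise put

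$$\langle k;\Pi\rangle B=k\otimes\bigl((\langle\Pi\rangle B)/\mathit{ok}\bigr),\qquad \langle\{k,k'\};\Pi\rangle B=k\otimes k'\otimes\bigl(((\langle\Pi\rangle B)/\mathit{ok})/\mathit{ok}\bigr).$$

The slash factor is called the *continuation*. We use the following programs, where $k^{(m)}$ means $m$ repetitions of the instruction $k$, and $R\in\{X,Y\}$.

$$\begin{array}{lcl}
\mathrm{open}(T)&=&o^T_1;\ (o^T_2)^{(2)};\ \dots;\ (o^T_d)^{(2^{d-1})}\\
\mathrm{pick}(T)&=&\mathrm{open}(T);\ (T.1)^{(2^d-1)};\ \dots;\ (T.\ell)^{(2^d-1)}\\
\mathrm{feed}(k,R)&=&\mathrm{pick}(N);\ \{R.2,N.1\};\ \{k,N.2\};\ \mathrm{pick}(R);\ \{N.3,R.1\}\\
\mathrm{put}(a)&=&\mathrm{open}(a);\ a.1;\ \mathrm{feed}(a.1,X)\\
\mathrm{get}(a)&=&\mathrm{feed}(a.2,Y);\ a.2\\
\mathrm{init}&=&\mathrm{pick}(X);\ \mathrm{pick}(Y);\ \{X.1,Y.1\}\\
\mathrm{fin}(j)&=&\mathrm{pick}(F_j);\ \{X.2,F_j.1\};\ \{Y.2,F_j.2\}
\end{array}$$

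The program $\mathrm{pick}(T)$ uses up all rows of $T$ but one. This is how a rigid word makes a choice.

**Step 3: the machine words.** For $u=a_1\cdots a_r$, the grammar $G_i^u$ contains

$$\begin{array}{lcll}
T&\mapsto&\Lambda^T&\text{for each table }T\\
\mathbf{input}&\mapsto&\langle\mathrm{init};\mathrm{put}(a_1);\dots;\mathrm{put}(a_r)\rangle q_0\\
(q,\mathit{op},q')&\mapsto&(\langle \mathit{op}\rangle q')/q&\text{for each transition of }U\\
\mathbf{halt}_j&\mapsto&\bigl(\langle\mathrm{fin}(j)\rangle(F_j.3\otimes\mathit{end})\bigr)/h_j&\text{for }j=0,1\\
\mathbf{switch}&\mapsto&\bigl(v_i\otimes((B_i/\mathit{ok})/v_i)\bigr)/\mathit{end}&\text{where }B_i=v_{1-i}\otimes(s/v_{1-i}).
\end{array}$$

**Step 4: the testing words.** These words will restrict the learner's hypotheses. The *probes* are

$$\mathbf{begin}\mapsto\mathit{test},\qquad \mathbf{close}\mapsto s/\mathit{test},\qquad p^+\mapsto(p\otimes\mathit{test})/\mathit{test},\qquad p^-\mapsto(\mathit{test}/\mathit{test})/p,$$

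for each of our primitive types $p$ other than $s$ and $\mathit{test}$. Finally we add

$$\mathbf m_1\mapsto\mathit{end}\otimes g\otimes g',\qquad \mathbf m_2\mapsto\mathit{ok}/g,\qquad \mathbf m_3\mapsto\bigl((v_0/v_0)\otimes(v_1/v_1)\bigr)/g'.$$

The alphabet $\Sigma$ depends only on $U$. Both grammars belong to $\mathcal M_2$ and have the same size, which is linear in $|u|$. Only the type of **input** depends on $u$, and only that of **switch** depends on $i$. We drop the superscript $u$ when it is fixed.

### 4.2 Comparing the Two Languages

Call a $G_i$-typed run a *simulation* if it contains **input** once, **switch** once, and otherwise only table, transition and halting words.

**Lemma 2.** *A $G_i$-typed run that has no $G_{1-i}$-typing is a simulation.*

*Proof.* The run must contain **switch**. Every function wire is eventually applied, so each occurrence of **switch** or **close** releases a token $s$. No slash takes $s$ as argument. Hence **switch** occurs once and **close** does not occur.

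Without **close**, every move that consumes a token $\mathit{test}$ releases another. Each occurrence of a probe releases such a token at some point, and none may remain at the end. So there are no probes.

Now count the tokens with type in $Q\cup\{\mathit{end}\}$. The words **input** and $\mathbf m_1$ release one each. Transition and halting words consume one and release one, and **switch** consumes one. Hence **input** and $\mathbf m_1$ together occur exactly once.

Suppose that $\mathbf m_1$ occurs. The first table, transition or halting word to be applied would need a key or a state, which none of $\mathbf m_1,\mathbf m_2,\mathbf m_3,\mathbf{switch}$ releases. So only these four words occur. Exchanging $v_0$ and $v_1$ then gives a $G_{1-i}$-typing, a contradiction.

Thus **input** occurs and $\mathbf m_1$ does not. No token $g$ or $g'$ is released, so $\mathbf m_2$ and $\mathbf m_3$ are absent too. ∎

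**Rounds** Fix a simulation. All its words except **input** have slash types. We delay their lexical moves until just before they are applied, which does not affect typings. Call a wire *waiting* if its type is some $\Lambda_\alpha$ or $\Theta_{\alpha,j}$.

We claim that whenever an instruction is released, the wires present are its keys, its continuation, and waiting wires. This holds for the first instruction. From such a position, only four kinds of application are available:

1. An opening key goes to a waiting wire or to a new table word. This releases $\mathit{ok}$ and two waiting wires.
2. A column key goes to a waiting wire. This releases a value token and a receiver.
3. A receiver takes a value token. This releases $\mathit{ok}$ and possibly a waiting wire.
4. The continuation takes an $\mathit{ok}$.

The continuation needs one $\mathit{ok}$ per key. So it proceeds only when all keys, receivers and value tokens have been consumed, which proves the claim. We call this part of the run a *round*. In a round with a single column key, the receiver takes back its own token. In a round with two keys, either both receivers take their own tokens, or they *cross*, each taking the token of the other.

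At the end of the program of **input** or of a transition, a state is released. Only a transition leaving that state, or the corresponding halting word, can consume it. Since **switch** needs $\mathit{end}$, the simulation follows a path of $U$ from $q_0$ to some $h_j$.

After $\mathrm{fin}(j)$ comes a *last round*, started by the tokens $F_j.3$ and $\mathit{end}$. A waiting wire of $F_j$ and the word **switch** each release a value token and a receiver, and these receivers may cross. Only when both value tokens are consumed can **switch** take $\mathit{ok}$. It then releases the two factors of $B_i$, which combine to give $s$. No waiting wire may remain.

**Threads** Each $\mathrm{open}(T)$ introduces one occurrence of $T$ and splits it into $2^d$ wires $\Theta_{\alpha,1}$. The chain of function wires descending from one of them is a *thread*. It carries one row, and it *shows* the $j$-th entry of that row on receiving $T.j$.

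Suppose no thread of $T$ is waiting when $\mathrm{pick}(T)$ starts. Then all the new threads but one finish within it, in rounds with a single key. The remaining thread waits at column 1, and we call it *chosen*. By inspection of the programs, each column key of $T$ is then issued exactly once, in order, before any further $\mathrm{pick}(T)$. These keys must go to the chosen thread, which finishes. By induction, the supposition holds at every $\mathrm{pick}(T)$.

In $\mathrm{put}(a)$, two threads are created. One shows column 1 alone. The other, which we also call *chosen*, shows it in the round $\{a.1,N.2\}$. Both then wait at column 2. A $\mathrm{get}(a)$ removes two waiting threads of $a$, not necessarily from the same occurrence. The first of them shows its bit in the round $\{a.2,N.2\}$.

As no thread remains at the end, the number $n$ of gets equals the number of puts, including those in **input**. Let $x_m$ be the bit of the chosen thread of the $m$-th put, and let $y_m$ be the bit of the first thread removed by the $m$-th get. Then

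$$y_m=x_{\pi(m)}\oplus\varepsilon_m, \tag{1}$$

where that thread comes from put number $\pi(m)$, and $\varepsilon_m$ is 0 if it is the chosen thread of that put and 1 otherwise. The pairs $(\pi(m),\varepsilon_m)$ are distinct. The $m$-th get comes after put number $\pi(m)$ and has the same letter.

A *valuation* assigns to each chosen thread a row of its table. In an occurrence of a letter, the other thread receives the other row. The valuation is *$b$-good* if the two threads of every two-key round show equal entries, and the row assigned in $F_j$ has last entry $b$.

**Lemma 3.** *Consider a simulation ending in $h_j$, and let $b\in\{0,1\}$.*

1. *If there is a $b$-good valuation, the run has a $G_b$-typing.*
2. *If the receivers cross in every two-key round and in the last round, the converse holds.*
3. *There is a $b$-good valuation if and only if $b=j$, or $\delta(c,x)\neq\delta(c,y)$ for some state $c$ and some $x\in\{0,1\}^n$, with $y$ given by (1).*

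*Proof.* (1) In a table occurrence, let $\alpha$ be the present index of the chosen thread and let $\alpha\oplus\beta$ be an index of the desired row. Replace every index $\gamma$ in this occurrence by its bitwise sum with the first $|\gamma|$ bits of $\beta$. Retype the wires of the occurrence accordingly, including the value tokens it releases. This only exchanges sibling factors $\Lambda_{\gamma0}$ and $\Lambda_{\gamma1}$, so all released products remain correct.

Do this for every table occurrence, and retype **switch** according to $G_b$. All other wires keep their types. It remains to check the applications of receivers. Each takes its own token or the other token of its round, and goodness makes these two types equal.

(2) The run shows which wires are functions. So in any $G_b$-typing, each thread carries a single row of its table, and the two threads of a letter occurrence carry different rows. This defines a valuation. When receivers cross, the two values must be equal. In the last round the value of **switch** is $v_b$. So the valuation is $b$-good.

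(3) The round $\{X.1,Y.1\}$ requires the registers to start with a common value $c$. Suppose that in $\mathrm{feed}(k,R)$ the register has value $c'$ and the thread receiving $k$ shows the bit $z$. The three equalities hold exactly when the row of $N$ is $(c',z,\delta(c',z))$ and the new value of $R$ is $\delta(c',z)$. These rows always exist.

The registers therefore end with $\delta(c,x)$ and $\delta(c,y)$, where $c$ and $x$ are arbitrary. The only remaining condition is that $(\delta(c,x),\delta(c,y),b)$ be a row of $F_j$. ∎

**Proposition 1.** *We have $\mathrm{PL}(G_i^u)\not\subseteq\mathrm{PL}(G_{1-i}^u)$ if and only if $U$ returns $i$ on $u$. In that case, every structure in $\mathrm{PL}(G_i^u)\setminus\mathrm{PL}(G_{1-i}^u)$ has at least as many word occurrences as the computation has steps.*

*Proof.* Take a $G_i$-typed run with no $G_{1-i}$-typing. By Lemma 2 it is a simulation. By parts 1 and 3 of Lemma 3, it ends in $h_i$ and satisfies $\delta(0,x)=\delta(0,y)$ for every $x$.

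Taking $x=0^n$ gives $y=0^n$. So all $\varepsilon_m$ vanish, and $\pi$ is a permutation. Taking $x=0^k1^{n-k}$ gives $y\in0^*1^*$, and since $y$ is a permutation of $x$, we get $y=x$. Thus $\pi$ preserves $\{1,\dots,k\}$ for every $k$, and is the identity.

Hence, for every $m$, the $m$-th get comes after the $m$-th put and has the same letter. There are as many gets as puts. The path is therefore a computation of $U$ on $u$ returning $i$, and each of its steps uses one transition word.

Conversely, suppose that $U$ returns $i$ on $u$. Build a $G_i$-typed simulation along this computation as follows. Give every chosen thread the all-zero row, except that of $F_i$, which receives $(0,0,i)$. Let the $m$-th get remove the chosen thread of the $m$-th put, and then its companion. The two values agree in every two-key round and in the last round, so we may cross in all of them.

In this run, (1) reads $y=x$. By parts 2 and 3 of Lemma 3, it has no $G_{1-i}$-typing. ∎

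Since $U$ returns at most one value, one of the two languages always contains the other.

### 4.3 A Sample with Two Solutions

A learner might try to avoid choosing between $G_0$ and $G_1$ by proposing a third grammar. The testing words prevent this.

**Proposition 2.** *There is a finite non-empty set $D_u\subseteq\mathrm{PL}(G_0^u)\cap\mathrm{PL}(G_1^u)$ such that every rigid MCG $K$ over $\Sigma$ generating $D_u$, first-order or not, equals $\sigma(G_0^u)$ or $\sigma(G_1^u)$ for some substitution $\sigma$.*

*Proof.* We describe $D_u$ by runs, each typable in both grammars, and examine their $K$-typings. Put $\sigma(s)=s$.

*Probes.* The run that applies **close** to **begin** gives $K(\mathbf{begin})=\tau$ and $K(\mathbf{close})=s/\tau$ for some type $\tau$. Put $\sigma(\mathit{test})=\tau$.

For each $p$, take the run in which the test token passes through $\mathbf{begin},p^+,p^+,p^-,p^-,\mathbf{close}$, and the two tokens $p$ go to the two occurrences of $p^-$. Then $K(p^-)$ has the form $(C/B)/A$. The result of the second $p^-$ goes to **close**, so $C=\tau$. The result of the first goes to the second, so $B=C$. The first $p^+$ takes an argument of type $\tau$, and its two wires go to an occurrence of $p^-$ and to the second $p^+$. Putting $\sigma(p)=A$, we obtain

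$$K(p^-)=(\tau/\tau)/\sigma(p),\qquad K(p^+)=(\sigma(p)\otimes\tau)/\tau .$$

*Other words $w\ne\mathbf{switch}$.* Take a run with one occurrence of $w$, in which every argument $p$ required by its function wires is supplied by $p^+$, and every token $p$ it releases goes to $p^-$. A single test token passes through these probes, from **begin** to **close**.

In a $K$-typing, each test wire has type $\tau$, since a probe consumes it. By cancellation, each $p^+$ supplies $\sigma(p)$. Each wire given to $p^-$ as first argument also has type $\sigma(p)$. The type of a function wire is determined by its argument and by the wires its application releases. Induction from the last move backwards now gives $K(w)=\sigma(G_0(w))=\sigma(G_1(w))$.

*The switch.* Take the run in which $\mathbf m_1$ supplies **switch**, $\mathbf m_2$ and $\mathbf m_3$, and $\mathbf m_2$ supplies the argument $\mathit{ok}$ of **switch**. Each of the two value tokens of **switch** passes through one of the two functions released by $\mathbf m_3$ before returning to **switch**. This run is typable in both grammars, because those two functions may be typed in either order.

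In a $K$-typing, cancellation shows that the first argument of **switch** has type $\sigma(\mathit{end})$. The wire from $\mathbf m_2$ has type $\sigma(\mathit{ok})$. The two wires from $\mathbf m_3$ have product $\sigma(v_0/v_0)\otimes\sigma(v_1/v_1)$, which has exactly two factors. So for some $i$, the wire used first has type $\sigma(v_i/v_i)$ and the other has type $\sigma(v_{1-i}/v_{1-i})$. The same backward induction gives $K(\mathbf{switch})=\sigma(G_i(\mathbf{switch}))$. ∎

### 4.4 The Lower Bounds

**Theorem 1.** *There is a finite alphabet over which the class $\mathcal M_2$ of first-order rigid MCGs of width at most two has the following properties.*

1. *Equality and inclusion of structure languages are undecidable.*
2. *For every total computable $f$, there are $G,G'\in\mathcal M_2$ with $|G|=|G'|$ and $\emptyset\ne\mathrm{PL}(G')\subsetneq\mathrm{PL}(G)$, such that every structure in the difference has more than $f(|G|)$ word occurrences. For every learner of $\mathcal M_2$, computable or not, every characteristic sample for $G$ contains such a structure.*
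3. *Every computable learner of $\mathcal M_2$, with arbitrary rigid MCGs as hypotheses, over-generalizes on some text for a grammar in $\mathcal M_2$. In particular, no such learner is conservative.*

*Proof.* (1) By Proposition 1, $\mathrm{PL}(G_0^u)=\mathrm{PL}(G_1^u)$ exactly when $U$ returns nothing on $u$, which is undecidable. Equality reduces to inclusion.

(2) There is an input $u$ on which $U$ returns some $i$ after more than $f(|G_0^u|)$ steps, for otherwise we could decide whether $U$ returns. Take $G=G_i^u$ and $G'=G_{1-i}^u$, and apply Propositions 1 and 2.

Suppose that a characteristic sample for $G$ were contained in $\mathrm{PL}(G')$. Then on a text for $G'$ the learner would eventually output only grammars for $\mathrm{PL}(G)$, and would fail to learn $G'$.

(3) Let $\varphi$ be a computable learner of $\mathcal M_2$. By Kleene's recursion theorem [18], a program may use its own index. Let $e$ be the following program.

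- Compute $u=u_e$ and the grammars $G_0^u,G_1^u$.
- Generate an infinite enumeration of the non-empty decidable set $L=\mathrm{PL}(G_0^u)\cap\mathrm{PL}(G_1^u)$.
- Search in parallel for a prefix of this enumeration, a substitution $\sigma$ and a bit $i$ such that $\varphi$ outputs $\sigma(G_i^u)$ on that prefix.
- When they are found, output $i$.

Whatever $e$ does, the two languages are comparable, so the enumeration is a text for one of the two grammars. Hence $\varphi$ eventually outputs a grammar for $L$. This grammar generates $D_u$, so by Proposition 2 the search succeeds.

Let $K=\sigma(G_i^u)$ be the hypothesis found. Then $e$ outputs $i$, so $U$ returns $i$ on $u$. By Proposition 1,

$$L=\mathrm{PL}(G_{1-i}^u)\subsetneq\mathrm{PL}(G_i^u)\subseteq\mathrm{PL}(K).$$

Thus $\varphi$ over-generalizes on a text for $G_{1-i}^u$. ∎

The proof of part 3 is unchanged if the learner receives $u$ as an extra input. It then knows the whole lexicon except for one word, and knows two candidate types for that word.

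The argument also applies directly to the choice of a unifier in RMG. By Proposition 2, the most general solutions for $D_u$ are $G_0^u$ and $G_1^u$. No algorithm can always select from $u$ an index $i$ with $\mathrm{PL}(G_i^u)\subseteq\mathrm{PL}(G_{1-i}^u)$. It would fail on $u_e$, where $e$ is the program that outputs the index selected for $u_e$.

## 5 Algorithms for First-Order Grammars

For a finite sample $D$, a *candidate* is a grammar of $\mathcal M_k$ that generates $D$ and is defined exactly on the words of $D$. The *shape* of a type is obtained by identifying all its primitive types.

In a first-order typing, every function wire is applied and every product is fully split. A run containing $w$ therefore determines the shape of its type. Hence there are finitely many candidates up to renaming, and they can be computed. We fix representatives and an order on them, independently of $D$. If $G\in\mathcal M_k$ and $D\subseteq\mathrm{PL}(G)$, then the restriction of $G$ to the words of $D$ is a candidate.

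**Proposition 3.** *Given $G,K\in\mathcal M_1$, it is decidable whether $\mathrm{PL}(G)\subseteq\mathrm{PL}(K)$.*

*Proof.* At width one, an occurrence of $w$ performs a fixed sequence of moves $0,\dots,r_w$. Move 0 is lexical, and move $j\ge1$ applies the single function wire released by move $j-1$. Call the pairs $(w,j)$ with $j\geq1$ *slots*. Each slot demands a primitive type. Add a root slot, which demands $s$.

Every token in a $G$-typed run goes to a slot. The *profile* of a move is $(w,j,\mu)$, where $\mu$ is the multiset of the destinations of the tokens it releases. The profile *fits* a grammar if the types demanded by $\mu$ form exactly the multiset of primitive factors released by move $j$ of $w$. Finitely many profiles fit $G$.

Call such a profile *bad* if it mentions a word that has no type or a different shape in $K$, or if it does not fit $K$. The type of a token is dictated by its destination. So a $G$-typed run has a $K$-typing exactly when it has no bad profile.

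Build a Petri net with two places per slot, one for the functions waiting there and one for the tokens destined there. Each profile $(w,j,\mu)$ that fits $G$ gives a transition, which does the following:

- if $j\ge1$, it removes one mark from each place of $(w,j)$;
- it adds the marks $\mu$ to the token places;
- if $j<r_w$, it adds a mark to the function place of $(w,j+1)$.

The sequences of profiles of $G$-typed runs are exactly the firing sequences from the empty marking to the marking with a single root token.

Add one more place, which receives a mark from every bad transition, and a transition that discards a mark from it. Inclusion fails exactly when the marking with one root token and one mark on this place is reachable. Reachability of a given marking in a Petri net is decidable [17]. ∎

**Theorem 2.** *Let $\Sigma$ be any finite alphabet.*

1. *For every $k$, the class $\mathcal M_k$ has a computable learner with hypotheses in $\mathcal M_k$.*
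2. *The class $\mathcal M_1$ has a computable conservative learner with hypotheses in $\mathcal M_1$, for which a characteristic sample can be computed from the target.*

*Proof.* Let $G$ be the target, and let $W$ be the set of words occurring in $\mathrm{PL}(G)$.

(1) After $n$ examples, output the first candidate that generates the fewest structures with at most $n$ nodes.

Once all words of $W$ have appeared, the finite set of candidates can only decrease. Eventually it consists of those whose language contains $\mathrm{PL}(G)$, and the restriction of $G$ to $W$ is among them. For large $n$, the minimum is attained exactly by the candidates whose language equals $\mathrm{PL}(G)$. The output is then constant and correct.

(2) Keep the current hypothesis if it generates the new example. Otherwise, and on the first example, output a candidate whose language is minimal for inclusion. This learner is conservative, and it is computable by Proposition 3.

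The set $W$ is computable from $G$, since $w\in W$ exactly when removing $w$ from $G$ changes its language. Let $C_0\subseteq\mathrm{PL}(G)$ contain one structure for each word of $W$. For each candidate $K$ for $C_0$ with $\mathrm{PL}(G)\not\subseteq\mathrm{PL}(K)$, add one structure of $\mathrm{PL}(G)\setminus\mathrm{PL}(K)$. The resulting set $C$ is computable.

Suppose the examples come from $\mathrm{PL}(G)$ and include $C$. The current hypothesis $K$ generates all of them. So it has domain $W$, is a candidate for $C_0$, and satisfies $\mathrm{PL}(G)\subseteq\mathrm{PL}(K)$. When $K$ was selected, the restriction of $G$ to $W$ was also a candidate. Minimality gives $\mathrm{PL}(K)=\mathrm{PL}(G)$, and $K$ is never changed afterwards. ∎

## 6 Conclusion

Among first-order rigid MCGs, computable conservative learning with rigid hypotheses is possible at width one and impossible from width two onwards. The same threshold governs the decidability of structural equivalence and the existence of computable bounds on characteristic samples. Some questions remain:

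- What is the exact cost of conservative learning at width one? Our algorithm uses Petri net reachability and is not claimed to be efficient.
- Does a shortest move condition restore decidability at width two? Our simulations keep unboundedly many hypotheses of the same type pending.
- How small can the alphabet in Theorem 1 be?
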